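# A Short Proof of the Characterization of $\tau_C$-Suns in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed, bounded, convex neighbourhood of the origin in a real normed space. A short proof, based on one compactness lemma, is given of the theorem of Luo, Li and Yao that a set is a $\tau_C$-sun if and only if the $\tau_C$-Kolmogorov condition characterizes its best $\tau_C$-approximations, and if and only if it is $\tau_C$-regular. The version for a single pair $(x,g_0)$ is shown to hold except when $g_0$ is a local but not a global best $\tau_C$-approximation to $x$. In that case, which the original statement overlooks, it always fails. As an application, their theorem that $C$ is smooth if and only if every $\tau_C$-B-sun is convex is reproved.

**Keywords:** Minkowski function; best $\tau_C$-approximation; $\tau_C$-sun; $\tau_C$-regular point; Kolmogorov condition; smoothness.

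**Mathematics Subject Classification:** 41A65

## 1 Introduction

Fix a real normed space $X$ and a closed, bounded, convex set $C\subseteq X$ with $0\in\operatorname{int}C$, and denote the Minkowski function of $C$ by
$$p(z)=p_C(z):=\inf\{t>0: z\in tC\},\quad z\in X.$$
For a nonempty set $G\subseteq X$ and a point $x\in X$, the best $\tau_C$-approximations to $x$ from $G$ are the elements of
$$\mathrm P_G^C(x):=\{g_0\in G:\ p(g_0-x)\le p(g-x)\ \text{ for all } g\in G\}.$$
This problem was studied by De Blasi and Myjak [7]. For the unit ball it is the usual nearest point problem.

In that classical case, suns go back to Efimov and Stechkin [8] and regular sets to Brosowski and Wegmann [6]. Their connection with the Kolmogorov condition is treated in [4–6] and in the monograph [2]; see also [3] for suns in asymmetric spaces. Luo, Li and Yao [10] carried this theory over to $p_C$. They obtained two main results:

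- the equivalence of solarity, the Kolmogorov characterization and regularity [10, Theorem 3.2 and Corollary 3.1];
- the equivalence of the smoothness of $C$ and the convexity of all $\tau_C$-B-suns [10, Theorem 4.1].

Our first aim is a simpler proof of the first result. The proof in [10] passes through star-shaped hulls, the separation theorem, a local-to-global principle, and separate estimates on two parts of the dual extreme set. There is a well-known shorter route, through the directional derivative of the norm or the supporting cone (cf. [2]), but it concerns only solarity and the Kolmogorov condition, and regularity then needs an argument of its own. Here a single set of functionals serves both purposes. When the Kolmogorov condition fails, one of the sets occurring in the definition of regularity contains the extreme norming functionals of *every* vector near $g_0-x$ (Lemma 3.1). Each of the two hard implications then follows by evaluating one functional at one vector. The lemma is an instance of the classical upper semicontinuity of the subdifferential [11, Section 2], and we prove it in full. What is offered as new is the reduction of the whole theorem to it.

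The argument also shows that [10, Theorem 3.2], which concerns one pair $(x,g_0)$, needs a correction. It is false whenever $g_0$ is a local but not a global best $\tau_C$-approximation to $x$, and true in every other case (Theorem 3.1 and Example 3.1). The version for all $x$, including [10, Corollary 3.1], holds without exception (Corollary 3.1).

Our second aim is a short proof of the smoothness theorem, in its original generality (Theorem 4.1). No result of [10] is used in any proof.

## 2 Preliminaries

Let $X^*$ be the dual of $X$ and let $C^\circ:=\{f\in X^*: f\le1\text{ on }C\}$. For $K\subseteq X^*$, the set of extreme points is written $\operatorname{ext}K$ and the weak\* closure $\overline K^*$. We need only the following textbook facts (cf. [9, 11]). Part (ii) comes from the Hahn–Banach and Banach–Alaoglu theorems, and part (iii) is the Krein–Milman theorem.

**Proposition 2.1.**

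**(i)** *The function $p$ is sublinear and continuous, $\operatorname{bd}C=\{z:p(z)=1\}$, and there are $\mu,\nu>0$ with $\mu\|z\|\le p(z)\le\nu\|z\|$ for all $z\in X$.*

**(ii)** *The set $C^\circ$ is convex, norm bounded and weak\* compact, and $p(z)=\max_{f\in C^\circ}f(z)$ for all $z\in X$.*

**(iii)** *Every weak\* compact convex subset of $X^*$ is the weak\* closed convex hull of its extreme points.*

For $z\in X$ put
$$\Sigma_z:=\{f\in C^\circ: f(z)=p(z)\},\qquad \mathcal E_z:=\operatorname{ext}\Sigma_z .$$
By (ii), $\Sigma_z$ is a nonempty weak\* compact face of $C^\circ$. Hence $\mathcal E_z\subseteq\operatorname{ext}C^\circ$, and $\mathcal E_z\ne\emptyset$ by (iii).

## 3 Solar points, regular points and the Kolmogorov condition

In this section $G\subseteq X$ is nonempty, $g_0\in G$ and $x\in X$. We write
$$u:=g_0-x,\qquad x_\lambda:=g_0-\lambda u\quad(\lambda>0),$$
so that $x_1=x$ and $p(g_0-x_\lambda)=\lambda p(u)$. The notions below are those of [10]; only the term "test pair" is added.

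**Definition 3.1.** The point $g_0$ is a *$\tau_C$-solar point of $G$ with respect to $x$* if $g_0\in \mathrm P_G^C(x)$ implies $g_0\in \mathrm P_G^C(x_\lambda)$ for all $\lambda>0$. If this holds for all $g_0\in G$ and $x\in X$, then $G$ is a *$\tau_C$-sun*.

**Definition 3.2.** The point $g_0$ is a *local best $\tau_C$-approximation* to $x$ if $g_0\in\mathrm P^C_{G\cap U}(x)$ for some neighbourhood $U$ of $g_0$. The pair $(x,g_0)$ satisfies the *$\tau_C$-Kolmogorov condition* ($\tau_C$-KC) if
$$\max_{f\in\Sigma_u}f(g-g_0)\ge0\quad\text{for all } g\in G.$$

**Definition 3.3.** A *test pair* $(g,A)$ consists of a point $g\in G$ and a weak\* closed set $A$ such that
$$\mathcal E_u\subseteq A\subseteq\overline{\operatorname{ext}C^\circ}^*\quad\text{and}\quad\max_{f\in A}f(g-g_0)<0. \tag{3.1}$$
The point $g_0$ is a *$\tau_C$-regular point of $G$ with respect to $x$* if, for every test pair $(g,A)$, there are $g_n\in G$ with $g_n\to g_0$ and
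$$f(g_n-x)<p(u)\quad\text{for all } f\in A,\ n\in\mathbb N. \tag{3.2}$$
If this holds for all $g_0\in G$ and $x\in X$, then $G$ is a *$\tau_C$-regular set*.

In [10], inequality (3.2) appears in the rearranged form $f(g_0-g_n)>f(g_0-x)-p(g_0-x)$.

**Lemma 3.1.** *A test pair exists if and only if $(x,g_0)$ fails the $\tau_C$-KC. In that case there is a test pair $(g,A)$ such that*
$$\mathcal E_z\subseteq A\quad\text{for all $z$ in some neighbourhood of } u. \tag{3.3}$$

*Proof.* If $(g,A)$ is a test pair, then $\max_{f\in\Sigma_u}f(g-g_0)<0$ by (3.1) and Proposition 2.1(iii), so the $\tau_C$-KC fails.

Conversely, if it fails, choose $g\in G$ and $\delta>0$ with $f(g-g_0)<-\delta$ for all $f\in\Sigma_u$. Then $g$ forms a test pair with
$$A:=\{f\in\overline{\operatorname{ext}C^\circ}^*: f(g-g_0)\le-\delta\}.$$
If (3.3) were false, there would be $z_n\to u$ and $f_n\in\mathcal E_{z_n}$ with $f_n(g-g_0)>-\delta$. Since $C^\circ$ is bounded,
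$$f_n(u)=p(z_n)+f_n(u-z_n)\to p(u).$$
A weak\* cluster point $f\in C^\circ$ of $(f_n)$ would therefore lie in $\Sigma_u$ and satisfy $f(g-g_0)\ge-\delta$, contrary to the choice of $\delta$. □

**Proposition 3.1.**

**(a)** *The pair $(x,g_0)$ satisfies the $\tau_C$-KC if and only if $g_0\in\mathrm P_G^C(x_\lambda)$ for all $\lambda>0$.*

**(b)** *The point $g_0$ is $\tau_C$-regular with respect to $x$ if and only if $(x,g_0)$ satisfies the $\tau_C$-KC or $g_0$ is not a local best $\tau_C$-approximation to $x$.*

*Proof.* Suppose first that the $\tau_C$-KC holds. Given $g\in G$, take $f\in\Sigma_u$ with $f(g-g_0)\ge0$. For all $\lambda>0$,
$$p(g-x_\lambda)\ge\lambda f(u)+f(g-g_0)\ge\lambda p(u),$$
so $g_0\in\mathrm P_G^C(x_\lambda)$. Moreover $g_0$ is $\tau_C$-regular with respect to $x$, because there is no test pair. Thus (a) and (b) hold in this case.

Suppose now that the $\tau_C$-KC fails, and fix a test pair $(g,A)$ satisfying (3.3).

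(a) As $\lambda\to\infty$ we have $z:=(g-x_\lambda)/\lambda\to u$. For large $\lambda$, any $f\in\mathcal E_z$ therefore lies in $A$, and
$$p(g-x_\lambda)=\lambda f(u)+f(g-g_0)<\lambda p(u).$$
Hence $g_0\notin\mathrm P_G^C(x_\lambda)$.

(b) If $g_0$ is $\tau_C$-regular with respect to $x$, take $g_n\to g_0$ in $G$ satisfying (3.2). For large $n$, any $f\in\mathcal E_{g_n-x}$ lies in $A$, and
$$p(g_n-x)=f(g_n-x)<p(u).$$
Hence $g_0$ is not a local best $\tau_C$-approximation to $x$. Conversely, if it is not, there are $g_n\to g_0$ in $G$ with $p(g_n-x)<p(u)$. These satisfy (3.2) for every test pair, since $f\le p$ for all $f\in C^\circ$. □

We can now read off the main theorem.

**Theorem 3.1.** *Consider the following assertions.*

**(i)** *$g_0$ is a $\tau_C$-solar point of $G$ with respect to $x$.*

**(ii)** *$g_0\in\mathrm P_G^C(x)$ if and only if $(x,g_0)$ satisfies the $\tau_C$-KC.*

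**(iii)** *$g_0$ is a $\tau_C$-regular point of $G$ with respect to $x$.*

*They are equivalent, unless $g_0$ is a local best $\tau_C$-approximation to $x$ and $g_0\notin\mathrm P_G^C(x)$. In that exceptional case* (i) *and* (ii) *are true and* (iii) *is false. In particular,* (iii)$\Rightarrow$(ii)$\Leftrightarrow$(i) *always holds.*

*Proof.* If $g_0\in\mathrm P_G^C(x)$, then by Proposition 3.1 each of the three assertions says that the $\tau_C$-KC holds.

If $g_0\notin\mathrm P_G^C(x)$, then the $\tau_C$-KC fails by Proposition 3.1(a), so (ii) is true, and (i) is true vacuously. By Proposition 3.1(b), assertion (iii) is then true exactly when $g_0$ is not a local best $\tau_C$-approximation to $x$. □

**Example 3.1.** The exceptional case occurs. Take $X=\mathbb R$, $C=[-1,1]$, $G=\{0,1\}$, $g_0=0$ and $x=2$. Since $\mathrm P_G^C(x)=\{1\}$, assertion (i) holds. The pair $(1,\{-1\})$ is a test pair, and for it (3.2) reads $g_n>0$. No such sequence in $G$ tends to $0$, so (iii) fails.

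**Remark 3.1.** In [10, Theorem 3.2] the equivalence is stated with no exception. The proof of (ii)$\Rightarrow$(iii) there invokes [10, Proposition 3.3], which assumes solarity with respect to every point of $X$, whereas only solarity with respect to $x$ is available. Theorem 3.1 covers every case in which the original statement is true.

The exception disappears when $x$ ranges over $X$. The reason is the familiar rescaling argument that also underlies [10, Proposition 3.3].

**Corollary 3.1.** *Fix $g_0\in G$. If one of* (i), (ii), (iii) *holds for all $x\in X$, then so do the other two. Consequently, the following are equivalent:*

- *$G$ is a $\tau_C$-sun;*
- *for all $g_0\in G$ and $x\in X$, one has $g_0\in\mathrm P_G^C(x)$ if and only if $(x,g_0)$ satisfies the $\tau_C$-KC;*
- *$G$ is a $\tau_C$-regular set.*

*Proof.* By Theorem 3.1, it suffices to exclude the exceptional case when (i) holds for all points of $X$. Let $g_0\notin\mathrm P_G^C(x)$. Since $x=g_0+n(x_{1/n}-g_0)$, solarity with respect to $x_{1/n}$ gives $g_0\notin\mathrm P_G^C(x_{1/n})$. Choose $g_n\in G$ with $p(g_n-x_{1/n})<p(u)/n$. Then $g_n\to g_0$ by Proposition 2.1(i), and
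$$p(g_n-x)\le p(g_n-x_{1/n})+\left(1-\tfrac1n\right)p(u)<p(u).$$
So $g_0$ is not a local best $\tau_C$-approximation to $x$. □

This completes the proof of the characterization. As a by-product, Lemma 3.1 also gives [10, Theorem 3.1]. Following [10], call $g_0$ *strongly $\tau_C$-regular with respect to $x$* if Definition 3.3 holds with (3.2) replaced by $f(g_0-g_n)>0$ for all $f\in A$ and $n\in\mathbb N$. Say that $(x,g_0)$ satisfies the *$\tau_C$-Papini condition* ($\tau_C$-PC) if $f(g_0-g)\le0$ for all $g\in G$ and $f\in\Sigma_{g-x}$.

**Corollary 3.2.** *The $\tau_C$-KC for $(x,g_0)$ implies $g_0\in\mathrm P_G^C(x)$, which implies the $\tau_C$-PC. If $g_0$ is strongly $\tau_C$-regular with respect to $x$, the three conditions are equivalent.*

*Proof.* The first implication is part of Proposition 3.1(a). The second follows from $f(g_0-g)\le p(u)-p(g-x)$ for $f\in\Sigma_{g-x}$. If the $\tau_C$-KC fails, apply strong regularity to a test pair satisfying (3.3). For large $n$, any $f\in\mathcal E_{g_n-x}$ lies in $A$, so $f(g_0-g_n)>0$ and the $\tau_C$-PC fails. □

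**Example 3.2.** Regularity with respect to $x$ is not enough in Corollary 3.2. Let $C$ be the unit disc of the Euclidean plane, and take $x=0$, $g_0=(1,0)$ and the circular arc
$$G=\{g:\ \langle g,g_0-g\rangle=0,\ \|g\|\ge\tfrac12\}.$$
For $g\in G$ we have $\Sigma_{g-x}=\{g/\|g\|\}$, so the $\tau_C$-PC holds. Also $\|g\|^2=1-\|g-g_0\|^2$ on $G$, so $g_0$ is not a local best approximation to $x$. By Proposition 3.1, the $\tau_C$-KC fails and $g_0$ is $\tau_C$-regular with respect to $x$. By Corollary 3.2, it is not strongly $\tau_C$-regular with respect to $x$.

Thus the questions in [10, Remarks 3.2 and 3.4] have negative answers when regularity is taken with respect to a given $x$. No claim is made about their analogues for regular sets.

## 4 Smoothness of $C$ and convexity of $\tau_C$-B-suns

**Definition 4.1.** The set $C$ is *smooth* if, for every $e\in\operatorname{bd}C$, exactly one $f\in C^\circ$ satisfies $f(e)=1$. Equivalently, $\Sigma_z$ is a singleton for every $z\neq0$.

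**Definition 4.2.** A nonempty set $G\subseteq X$ is a *$\tau_C$-B-sun* if every $x\in X$ has some $g_0\in\mathrm P_G^C(x)$ that is a $\tau_C$-solar point of $G$ with respect to $x$.

For norms the next theorem is classical (see [4] and [2, §6.1]), and its first half is proved below in the usual way. The union of two half-spaces in the second half is also classical; it is the set used in [10], and a translate of it is recalled in [1, Remark 1.1]. The simplification lies in its verification, which takes one chain of inequalities.

**Theorem 4.1.** *Every $\tau_C$-B-sun of $X$ is convex if and only if $C$ is smooth.*

*Proof.* Let $C$ be smooth, let $G$ be a $\tau_C$-B-sun, and let $x$ be a convex combination of points of $G$. Take $g_0$ as in Definition 4.2, and suppose $g_0\ne x$. Then $\Sigma_{g_0-x}=\{f\}$ for some $f$, and Proposition 3.1(a) gives $f(g)\ge f(g_0)$ for all $g\in G$. Hence $f(x)\ge f(g_0)$, which contradicts $f(g_0-x)=p(g_0-x)>0$. So $x=g_0\in G$, and $G$ is convex.

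Now let $C$ be nonsmooth. Choose $e\in\operatorname{bd}C$ and distinct $f_1,f_2\in C^\circ$ with $f_1(e)=f_2(e)=1$. The function $m:=\max\{f_1,f_2\}$ is sublinear and satisfies
$$m\le p,\qquad m(y+te)=m(y)+t\quad(y\in X,\ t\in\mathbb R).$$
Put $G:=\{y\in X: m(y)\ge0\}$.

The functionals $f_1,f_2$ are linearly independent, so some $z$ has $f_1(z)=1$ and $f_2(z)=-1$. The points $z-e$ and $-z-e$ lie in $G$, but their midpoint $-e$ does not. Thus $G$ is not convex.

It remains to see that $G$ is a $\tau_C$-B-sun. For $x\in G$ take $g_0=x$. For $x\notin G$ put $d:=-m(x)>0$ and $g_0:=x+de$. Then $m(g_0)=0$, so $g_0\in G$, and $m(x_\lambda)=m(g_0-\lambda de)=-\lambda d$. For all $g\in G$ and $\lambda>0$,
$$p(g-x_\lambda)\ge m(g-x_\lambda)\ge m(g)-m(x_\lambda)\ge\lambda d=p(g_0-x_\lambda).$$
Hence $g_0\in\mathrm P_G^C(x_\lambda)$ for all $\lambda>0$, as required. □
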